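# Scoring, Reranking and Learnability for Listwise Ranking Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking systems are judged by listwise measures such as NDCG, often on very long lists, yet it has not been known which function classes are learnable under these measures. We give a necessary and sufficient condition that covers every class of scoring functions and every discount. For standard NDCG and for average precision, a class is learnable if and only if its pairwise comparisons have finite VC dimension $d$. The minimax excess risk from $n\ge d$ queries is then $\Theta(\sqrt{d/n})$, with no restriction on the length of a list or on the number of relevant documents. We also characterize uniform convergence for standard NDCG, which is strictly stronger than learnability and already fails for linear functions in three dimensions. Moreover, some learnable classes cannot be learned by any algorithm that outputs a scoring function, whether inside the class or outside it. The optimal rate is attained by ranking in two stages.

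## 1 Introduction

A theory of learnability should say which classes can be learned, from how much data, and by what kind of algorithm. In binary classification the VC dimension answers the first two questions, and empirical risk minimization (ERM) answers the third [Blumer *et al.*, 1989]. For bipartite ranking, Gao and Zhou [2013] showed that a growth condition on the rank-shatter coefficient implies uniform convergence, and they characterized learnability by stability. They asked whether the growth condition is necessary for uniform convergence, and proposed the learnability of listwise ranking as a direction for further study.

In listwise ranking, one example is a whole query, that is, a list of documents with their relevance judgments. Measures such as NDCG (Normalized Discounted Cumulative Gain) [Järvelin and Kekäläinen, 2002] reward the top positions, so a few wrong comparisons in a long list can destroy most of the reward. For lists of length $k$, the classical counting argument gives an excess risk of order $\sqrt{d\ln k/n}$, where $d$ is the VC dimension of the pairwise comparisons. It gives nothing when $k$ is unbounded.

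We show that, for standard NDCG and for average precision, the growth condition of Gao and Zhou with equal sample sizes is exactly the condition for learnability, and that the minimax rate is $\sqrt{d/n}$. This rate does not come from uniform convergence, and in general it cannot be reached by scoring each document and sorting. We construct a class with $d\le2$ for which the best function has NDCG one, while every algorithm that outputs a scoring function has NDCG near zero in the worst case, at every sample size. Our learner instead orders a list by a stable vote and then reranks it within a growing window. Finally, we determine the learnable classes for every other discount. For instance, linear functions in two or more dimensions are learnable under the discount $r^{-\theta}$ exactly when $\theta<1$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 studies uniform convergence and the limits of scoring functions. Section 5 constructs the two-stage learner and proves the characterization. Section 6 closes with open questions.

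## 2 Related Work

The learnability of bipartite ranking was first studied by Agarwal and Roth [2005], using the rank-shatter coefficient of Agarwal *et al.* [2005]. Gao and Zhou [2013] carried the stability theory of Shalev-Shwartz *et al.* [2010] over to that setting. In these works an example is a single document.

The theory of listwise ranking [Cao *et al.*, 2007] has mostly concerned surrogate losses, through their consistency [Cossock and Zhang, 2008; Ravikumar *et al.*, 2011] and their generalization [Lan *et al.*, 2008; Chapelle and Wu, 2010]. Tewari and Chaudhuri [2015] asked whether the list length matters. They removed it from the bounds for convex Lipschitz surrogates of norm-bounded linear functions. Raman *et al.* [2023] characterized the learnability of multilabel ranking for a fixed number of labels, with sample sizes that grow with this number. Wang *et al.* [2013] found the discount $1/r$ to be critical for a different question, namely whether NDCG distinguishes two fixed functions on one long random list.

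The closest results concern classification. Daniely and Shalev-Shwartz [2014] showed that linear multiclass prediction, which is ranking with one relevant document and one displayed result, is learnable independently of the number of labels although some ERMs fail. They also gave a multiclass problem that requires improper learning, and Montasser *et al.* [2019] found the same phenomenon in adversarially robust learning. Our Theorem 2 excludes more than proper learning, since it excludes every scoring function. We know of no earlier characterization of listwise learnability for unbounded lists.

Several ideas in our learner have earlier sources. Cascades are common in retrieval for reasons of speed [Wang *et al.*, 2011], and Brukhim *et al.* [2022] learn multiclass problems by first finding a short list of labels. Lemma 2 adapts the leave-one-out analysis of bagging in robust learning [Montasser, 2026; Hanneke and Shaeiri, 2026], and combines it with sorting a tournament by degree [Balcan *et al.*, 2008]. Lemmas 3 and 5 build covers in the manner of Hopkins *et al.* [2022], the first by filtering examples as in boosting [Schapire, 1990]. Lemma 6 is a chaining argument with offset terms, in the spirit of Liang *et al.* [2015].

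## 3 Background

Let $\mathcal H$ be a nonempty class of real-valued scoring functions on an instance space $\mathcal X$. A *list* is a finite sequence $L=(x_1,\dots,x_k)$ of instances, with repetitions allowed, and its *documents* are the indices $a\in[k]$. A *query* is a pair $z=(L,g)$ with gains $g\in[0,\infty)^k$, not all zero. A document is *relevant* if its gain is positive. We write $g(A)=\sum_{a\in A}g_a$, and $g_{(1)}\ge g_{(2)}\ge\cdots$ for the sorted gains, padded with zeros.

A *ranking* $\pi$ assigns to each document a distinct position $\pi(a)\in[k]$, and $\mathrm{top}_t(\pi)=\{a:\pi(a)\le t\}$. We write $b\succ_h a$ if $h(x_b)>h(x_a)$, or if the scores are equal and $b<a$. The ranking defined by this order is $h[L]$.

A *discount* is a nonincreasing sequence with $\phi(1)=1$ and $\phi(r)\to0$. The corresponding NDCG is

$$U(\pi,z)=\frac1Z\sum_a g_a\phi(\pi(a)),\qquad Z=\sum_r g_{(r)}\phi(r).$$

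For real $t>0$ put $\Phi(t)=\int_0^t\phi(\lceil y\rceil)\,dy$. *Standard NDCG* has $\phi(r)=1/\log_2(1+r)$, which satisfies

$$\phi(r)\le(1+\log_2B)\,\phi(Br)\qquad\text{for real }B,r\ge1.\tag{1}$$

For binary gains, with the relevant documents at positions $r_1<\dots<r_s$, the *average precision* is $U(\pi,z)=\frac1s\sum_i i/r_i$.

A *ranker* $f$ maps each list $L$ to a possibly random ranking $f(L)$. We write $U(f,z)$ for its expected measure on $z$, and identify $h$ with the ranker $L\mapsto h[L]$. Under a distribution $\mathcal D$ on queries, the risk is $R(f)=E_{z\sim\mathcal D}[1-U(f,z)]$, and $\hat R(f)$ is its average on a sample $S\sim\mathcal D^n$. An algorithm $\mathscr A$, possibly randomized, maps $S$ to a ranker $\mathscr A_S$. It is a *scoring algorithm* if its output is always given by a function $\mathcal X\to\mathbb R$, which need not belong to $\mathcal H$. We make the usual measurability assumptions, which hold for countable classes of measurable functions.

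**Definition 1** *The class $\mathcal H$ is learnable under the measure $U$ if the minimax excess risk*

$$\epsilon(n)=\inf_{\mathscr A}\sup_{\mathcal D}\Big\{E[R(\mathscr A_S)]-\inf_{h\in\mathcal H}R(h)\Big\}$$

*tends to zero. The supremum places no bound on the lengths of the lists.*

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We use four standard facts. In the first two, $\mathcal C$ is a class of $\{0,1\}$-valued functions of VC dimension at most $V$, where $V\ge1$.

**(F1)** On $m\ge V$ points, $\mathcal C$ has at most $(em/V)^V$ patterns [Blumer *et al.*, 1989].

**(F2)** For independent uniform signs $\sigma_i$ and any points $y_i$, we have $E\sup_{F\in\mathcal C}|\sum_{i\le m}\sigma_iF(y_i)|\le C\sqrt{Vm}$ [Vershynin, 2018, Section 8.3]. By Jensen's inequality, each $F(y_i)$ may be replaced by $\int F\,d\mu_i$ for a fixed measure $\mu_i$ of mass at most one.

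**(F3)** Suppose a family of events has at most $\Pi$ patterns on any $2m$ points, and draw $m$ i.i.d. points. The chance that some event of probability above $\varepsilon$ contains none of them is at most $2\Pi\,2^{-\varepsilon m/2}$ [Blumer *et al.*, 1989]. Hence the supremum of the probabilities of events containing no sample point has expectation at most $C\ln(2\Pi)/m$.

**(F4)** In agnostic binary classification against all labelings of $V$ points, every randomized learner has worst-case expected excess error at least $c\min\{1,\sqrt{V/n}\}$ [Anthony and Bartlett, 1999, Chapter 5].

## 4 Uniform Convergence and Scoring Functions

This section first identifies a necessary condition for learnability. It then shows that, under standard NDCG, this condition suffices neither for uniform convergence nor for the success of a scoring algorithm.

**Definition 2** *The comparison dimension $d$ of $\mathcal H$ is the VC dimension of the functions $(x,x')\mapsto I[h(x)>h(x')]$, $h\in\mathcal H$.*

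Each *comparison* $I[b\succ_h a]$ within a list is one of these indicators or its complement. Thus comparisons also have VC dimension at most $d$.

The rank-shatter coefficient $r(\mathcal H,m,n)$ is the largest number of $m\times n$ matrices with entries $I[h(x_i^+)<h(x_j^-)]+\frac12I[h(x_i^+)=h(x_j^-)]$ that $\mathcal H$ produces on fixed instances. Gao and Zhou [2013] considered $G(m,n)=(\frac1m+\frac1n)\ln r(\mathcal H,2m,2n)$.

**Proposition 1** *We have $G(n,n)\to0$ if and only if $d<\infty$.*

**Proof** An $n\times n$ matrix is determined by $2n^2$ strict comparisons, so $r(\mathcal H,n,n)$ grows polynomially when $d<\infty$. When $d=\infty$, placing $n$ shattered pairs on the diagonal gives $r(\mathcal H,n,n)\ge2^n$. ∎

**Lemma 1** *For each discount there is $c_\phi>0$ such that every class satisfies $\epsilon(n)\ge c_\phi\min\{1,\sqrt{d/n}\}$ under NDCG. The same holds for average precision with an absolute constant.*

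**Proof** Choose an integer $t$ with $\Delta=2-\Phi(2t)/\Phi(t)>0$. For each pair $(x,x')$ of a shattered set, form a list of $t$ copies of $x'$ followed by $t$ copies of $x$. A binary label specifies which half has gain one, and the other half has gain zero.

For any ranking, the two possible values of $1-U$ are nonnegative and sum to $\Delta$. A ranker is therefore a randomized classifier whose error is scaled by $\Delta$, and $\mathcal H$ realizes every deterministic classifier. Now apply (F4). For average precision take $t=1$ and $\Delta=1/2$. ∎

For the rest of this section, $U$ is standard NDCG. *Uniform convergence* means that $\sup_{\mathcal D}E\sup_{h\in\mathcal H}|R(h)-\hat R(h)|\to0$.

**Definition 3** *The rival number $v$ of $\mathcal H$ is the supremum of those $N$ for which there are documents $a,b_1,\dots,b_N$ of a list and functions $h_1,\dots,h_N\in\mathcal H$ such that $b_i\succ_{h_j}a$ exactly when $i=j$.*

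**Theorem 1** *Uniform convergence holds for standard NDCG if and only if $d<\infty$ and $v<\infty$.*

**Proof** Uniform convergence makes ERM a successful learner, so it implies $d<\infty$ by Lemma 1. If $v=\infty$, take $N=2^n$ in Definition 3. Let $a$ be the only relevant document, keep each $b_i$ independently with probability $1/2$, and delete all other documents. Every $h_i$ has risk $(1-\phi(2))/2$. With probability at least $1/2$, some $b_i$ occurs in no training list, and then $\hat R(h_i)=0$. So uniform convergence fails.

Conversely, let $d,v<\infty$, and let $F_h(L,a)$ indicate that $h$ ranks $a$ first in $L$. For fixed $(L,a)$, take a minimal subfamily of the sets $\{h:b\succ_h a\}$, $b\ne a$, with the same union as the whole family. Each member contains a function lying in no other member, so there are at most $v$ members. Hence $F_h(L,a)$ is determined by at most $v$ comparisons. By (F1), the functions $F_h$ have VC dimension at most some finite $V\ge1$.

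We have $\phi(r)=\ln2\int_0^\infty(1+r)^{-y}dy$, and $r\mapsto(1+r)^{-y}$ is the Laplace transform of a gamma distribution. Therefore $\phi(r)=\int q^{r-1}d\nu(q)$ for all real $r\ge1$, where $\nu$ is a probability measure on $(0,1)$.

Fix a query. Let $r_a$ be the position of $a$ under $h$, and let $i_a$ be its position in a fixed ranking by decreasing gain. Then

$$Z\,U(h,z)=\sum_a\int g_a\,q^{r_a-1}\,d\nu(q).$$

For an integer $B\ge2$, call $(a,q)$ *kept* if $i_a\le B$ or $q^{i_a-1}\ge B^{-4B}$. This does not depend on $h$. Under the weights $g_a\,d\nu(q)$, the kept pairs have mass at most $(B+B^{4B})Z$. Moreover, $q^{r_a-1}$ is the expectation of $F_h$ on the sublist obtained by deleting each document other than $a$ independently with probability $q$. Thus (F2) applies to the kept part.

The other pairs are of two kinds. By Eq. (1), those with $i_a\ge Br_a$ contribute at most

$$\sum_r g_{(Br)}\phi(r)\le(1+\log_2B)\sum_r g_{(Br)}\phi(Br)\le\frac{1+\log_2B}{B}Z.$$

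The remaining ones have $B<i_a<Br_a$. This gives $r_a\ge2$ and $i_a-1\le2B(r_a-1)$, so $q^{(r_a-1)/2}\le1/B$. They contribute at most $\frac1B\sum_a g_a\phi((r_a+1)/2)\le2Z/B$. Symmetrization now yields

$$E\sup_h|R(h)-\hat R(h)|\le\frac{3+\log_2B}{B}+C(B+B^{4B})\sqrt{V/n}.$$

Let $n\to\infty$ and then $B\to\infty$. ∎

The next example is analogous to the multiclass construction of Daniely and Shalev-Shwartz [2014].

**Example 1** *The linear functions on $\mathbb R^3$ have $d=3$ but no uniform convergence.*

**Proof** Comparisons are homogeneous halfspaces in $x-x'$, so $d=3$. Take distinct unit vectors $u_1,\dots,u_N\in\mathbb R^2$ and a number $\theta<1$ exceeding all $\langle u_i,u_j\rangle$ with $i\ne j$. The instances $x_a=0$ and $x_{b_i}=(u_i,-\theta)$, together with $h_j=\langle(u_j,1),\cdot\rangle$, show that $v\ge N$. ∎

In the absence of uniform convergence, one might hope to select a good function by regularization, by stability, or by enlarging the class. The next theorem excludes all of these in general.

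**Theorem 2** *For every $p\ge1$ there is a class with $p\le d\le2p$ and the following property. For each $\gamma\in(0,1)$ there are $c_\gamma,k_\gamma>0$, independent of $p$, such that whenever $k\ge k_\gamma$ and $n\le c_\gamma\,p\ln k$, every scoring algorithm satisfies*

$$\min_{h\in\mathcal H}R(h)=0\qquad\text{and}\qquad E[R(\mathscr A_S)]\ge1-\gamma$$

*under some distribution on lists of length at most $k$ with exactly one relevant document.*

**Proof** *The class.* For $p=1$, let $\mathcal X$ be the set of finite words over the circle $\mathbb Q/\mathbb Z$. For $\omega\in\mathbb Q/\mathbb Z$, order the letters $y$ by the representative of $y-\omega$ in $[0,1)$, and order the words lexicographically. Since $\mathcal X$ is countable, some real function $h_\omega$ is strictly increasing for this order.

A nonconstant comparison holds on a half-open arc of parameters $\omega$. Thus $m$ comparisons have at most $2m$ patterns, and $1\le d\le2$. For general $p$, place $p$ copies of $\mathcal X$ one above another and give each its own parameter. Then $p\le d\le2p$.

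*The distributions.* Put $\alpha=\gamma/5$. Choose positive integers $\lambda$ and $M$ with $e^{-\lambda}\le\alpha$ and $E\phi(1+\mathrm{Bin}(M,\alpha))\le\alpha$. Let $N=\lfloor(k-1)/(\lambda M)\rfloor\ge2$ and $\ell=\lambda N$, and identify $\mathbb Z_N$ with the multiples of $1/N$.

A word $x\in\mathbb Z_N^\ell$ generates a query in which $x$ is the only relevant document. For each $i\le\ell$, add $M$ independent uniform words of $\mathbb Z_N^\ell$ that begin with $(x_1,\dots,x_{i-1},x_i-1)$. Then shuffle the list uniformly.

Under $\mathcal D_*$ the word $x$ is uniform. Under $\mathcal D_\omega$, for $\omega\in\mathbb Z_N$, it is uniform among the words avoiding the letter $\omega$. In the latter case $h_\omega$ always ranks $x$ first.

*Every scoring function fails under $\mathcal D_*$.* Fix any scoring function. Shuffling breaks ties uniformly. Equivalently, we may add i.i.d. continuous noise to the scores in a list, small enough to preserve all strict inequalities on $\mathbb Z_N^\ell$.

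Define the *threshold* of a prefix as a value exceeded with probability exactly $\alpha$ by the noisy score of a uniform word with that prefix. For every prefix shorter than $\ell$, mark one of its $N$ one-letter extensions that has the smallest threshold.

With probability $1-(1-1/N)^\ell\ge1-\alpha$, the word $x$ has a marked prefix. Condition on the shortest one, $(x_1,\dots,x_i)$. The rest of $x$ is uniform, so its score exceeds the threshold of this prefix with probability $\alpha$. Independently, each of the $M$ words added for index $i$ exceeds that threshold with probability at least $\alpha$. The expected NDCG is therefore at most $3\alpha$.

*A small sample does not reveal $\omega$.* For $m$ queries, the likelihood ratio $\Lambda_\omega$ of $\mathcal D_\omega^m$ to $\mathcal D_*^m$ equals $(1-1/N)^{-\ell m}$ if all relevant words avoid $\omega$, and zero otherwise. Under $\mathcal D_*^m$ we have $E\Lambda_\omega^2\le4^{\lambda m}$. We also have $E\Lambda_\omega\Lambda_{\omega'}\le1$ for $\omega\ne\omega'$, since $1-2/N\le(1-1/N)^2$. By the Cauchy–Schwarz inequality, the total variation distance between $\frac1N\sum_\omega\mathcal D_\omega^m$ and $\mathcal D_*^m$ is at most $\sqrt{4^{\lambda m}/N}$.

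Now choose the $p$ parameters independently and uniformly from $\mathbb Z_N$. Each query picks a uniform copy and is drawn from the distribution $\mathcal D_\omega$ of that copy. Condition on the copies picked by the training queries and by a test query, and on all queries outside the test copy.

By Markov's inequality, with probability at least $1-\alpha$ the test copy contains at most $1+n/(\alpha p)$ queries. If these came from $\mathcal D_*$, the test query would be independent of the output. So the expected test NDCG is at most

$$4\alpha+\sqrt{4^{\lambda(1+n/(\alpha p))}/N}.$$

This is at most $5\alpha$ for small $c_\gamma$ and large $k_\gamma$. Some fixed choice of the parameters satisfies the same bound. ∎

The sample size in Theorem 2 is of the right order. On lists of length at most $k$, each indicator $I[U(h,z)>u]$ is determined by $k^2$ comparisons. These indicators have VC dimension $O(d\ln k)$ by (F1), so ERM has excess risk $O(\sqrt{d\ln k/n})$ by (F2).

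The obstruction is that a scoring function must place the instances of all lists in one common order. The rankers of the next section do not have this constraint.

## 5 Reranking and Learnability

Section 5.1 builds a first stage that brings the wanted documents near their target positions. Section 5.2 adds a reranking stage and proves the optimal rate. Section 5.3 derives the necessary and sufficient condition. In Lemmas 2–5 we assume $1\le d<\infty$.

### 5.1 A Stable First Stage

A *request* is a triple $\xi=(L,Y,t)$, where $Y$ is a possibly empty set of documents of $L$ and $t$ is a positive integer. We put

$$Y^h=Y\cap\mathrm{top}_t(h[L])\qquad\text{and}\qquad\xi^h=(L,Y^h,t).$$

The function $h$ *serves* $\xi$ if $Y^h=Y$. In particular, $h$ always serves $\xi^h$.

The first lemma is a form of average stability: only $O(d)$ requests in a sample can be treated much worse when they are left out of a vote.

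**Lemma 2** *There are an absolute integer constant $C_0$ and a map from finite sequences $T$ of requests to deterministic rankers $\rho_T$ with the following property. Let $T$ consist of $m\ge0$ requests. If these and $\xi=(L,Y,t)$ are i.i.d. and almost surely served by a fixed $h\in\mathcal H$, then*

$$\Pr[Y\not\subseteq\mathrm{top}_{8t}(\rho_T(L))]\le\frac{C_0d}{m+1}.$$

**Proof** For every finite set of requests, fix a member of $\mathcal H$ that serves them all, or an arbitrary member if none does. Let $A$ be a uniformly random subset of the indices of $T$, and let $h_A$ be the function fixed for those requests. Say that $b$ *defeats* $a$ if $\Pr_A[b\succ_{h_A}a]\ge1/2$. The ranker $\rho_T$ sorts the documents by increasing number of defeats suffered, breaking ties by index. It does not depend on the order of $T$.

Every pair of documents accounts for at least one defeat. If $N$ documents suffer fewer than $4t$ defeats each, then $\binom N2\le(4t-1)N$, so $N<8t$. Hence a document outside the first $8t$ positions suffers at least $4t$ defeats.

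Fix requests $\xi_i=(L_i,Y_i,t_i)$, $i\in[m+1]$, all served by $h$. Let $\mathcal B$ be the set of indices $i$ for which the event in the lemma occurs for $\xi_i$ when $T$ consists of the other $m$ requests. For $i\in\mathcal B$, choose $a_i\in Y_i$ and $4t_i$ documents that defeat it in that vote. Let $F_i(h')$ be the fraction of these documents that $h'$ ranks above $a_i$.

Now draw $A\subseteq[m+1]$ uniformly. Put $\sigma_i=1$ if $i\notin A$, and $\sigma_i=-1$ otherwise. By the definition of defeat, $E[F_i(h_A)\mid i\notin A]\ge1/2$. If $i\in A$, then $h_A$ serves $\xi_i$, so $F_i(h_A)\le1/4$. Each $F_i$ is an average of comparisons chosen independently of $A$. Therefore (F2) gives

$$\frac{|\mathcal B|}8\le E\sum_{i\in\mathcal B}\sigma_iF_i(h_A)\le C\sqrt{d|\mathcal B|}.$$

Thus $|\mathcal B|\le C_0d$, and exchangeability completes the proof. ∎

The learner does not know the function $h$ with which it competes, so it does not know the sets $Y^h$. It will try a small number of possibilities. For Lemmas 3 and 5, fix integers $\kappa,j\ge1$ and put

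$$s=2^{\kappa j},\qquad D=\kappa d,\qquad M=D4^j.$$

Let $\mathcal P$ be an unknown distribution on requests with $|Y|\le s$.

**Lemma 3** *From $M$ independent requests drawn from $\mathcal P$, one can construct a set $\mathcal R$ of deterministic rankers with $\ln|\mathcal R|\le CDj^2$ such that, for every $h\in\mathcal H$,*

$$E\min_{\rho\in\mathcal R}\Pr_{\xi\sim\mathcal P}[Y^h\not\subseteq\mathrm{top}_{8jt}(\rho(L))]\le C2^{-j}.$$

**Proof** Take $j$ disjoint blocks of $d2^j$ requests, and put $m_0=2C_0d$. In each block, choose a subsequence of at most $m_0$ requests and a function $h'\in\mathcal H$. Replace each chosen $\xi$ by $\xi^{h'}$ and apply the map of Lemma 2. This gives rankers $\rho_1,\dots,\rho_j$.

Merge them by sorting the documents according to their best position among the $j$ rankings. A document whose best position is $u$ receives a position at most $ju$. Let $\mathcal R$ contain the merged rankers for all possible choices.

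Each block has at most $\exp(Cdj)$ eligible subsequences. On a given subsequence, the sets $Y^{h'}$ are determined by their sizes and by the order of $h'$ within each $Y$. By (F1), they have at most

$$(s+1)^{m_0}(em_0s^2/d)^d\le\exp(CDj)$$

possibilities. Hence $\ln|\mathcal R|\le CDj^2$.

Fix $h$. We make the choices block by block, always with $h'=h$. Let $\mathcal E_l$ be the set of requests for which $Y^h\not\subseteq\mathrm{top}_{8t}(\rho_i(L))$ for every $i\le l$. Put $p_l=\mathcal P(\mathcal E_l)$, with $p_0=1$.

Given the first $l$ blocks, block $l+1$ contains $X\sim\mathrm{Bin}(d2^j,p_l)$ members of $\mathcal E_l$. Choose the first $\min\{X,m_0\}$ of them. If $p_l>0$, then given $X$ they are i.i.d. from $\mathcal P(\cdot\mid\mathcal E_l)$. Lemma 2 and the inequality $E[1/(X+1)]\le1/(d2^jp_l)$ give

$$E[p_{l+1}\mid\text{first }l\text{ blocks}]\le p_l\,E\frac{C_0d}{\min\{X,m_0\}+1}\le\frac{p_l}2+C_02^{-j}.$$

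The resulting bound also holds when $p_l=0$. Thus $Ep_j\le(1+2C_0)2^{-j}$. Outside $\mathcal E_j$, the merged ranker puts $Y^h$ in the first $8jt$ positions. ∎

### 5.2 Reranking at the Optimal Rate

The first stage stretches positions by a factor $8j$. The next procedure removes this factor for all cutoffs at once, and it tolerates some wrong comparisons.

**Lemma 4** *Given a ranking $\rho$ of a list, a function $h'$ and positive integers $K,q$, one can construct a random ranking $\pi$ such that $\Pr[\pi(a)>t]\le1/q$ for all $a$ and $t$ satisfying both of the following:*

1. *$\rho(a)\le Kt$;*
2. *at most $t-1+t/(2q)$ documents $b\in\mathrm{top}_{4qKt}(\rho)$ have $b\succ_{h'}a$.*

**Proof** Fill the positions in order. At step $i$, take the unplaced document of $\mathrm{top}_{2qKi}(\rho)$ that $h'$ prefers. Afterwards, choose a uniform residue modulo $q$ and move the documents whose positions have that residue to the end, otherwise preserving the order.

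Fix $a$ and $t$ as stated, and put $u=\lfloor t/(2q)\rfloor$. Document $a$ is eligible from step $u+1$ on. Suppose it is still unplaced after step $t+2u\le2t$. Then steps $u+1,\dots,t+2u$ have placed $t+u$ documents of $\mathrm{top}_{4qKt}(\rho)$ that $h'$ prefers to $a$. This contradicts the second condition, so $a$ is placed by step $t+2u$.

Every residue class contains at least $\lfloor t/q\rfloor\ge2u$ of the integers $1,\dots,t+2u$. Hence $a$ ends in the first $t$ positions unless it is moved, which has probability $1/q$. ∎

**Lemma 5** *From $2M$ independent requests drawn from $\mathcal P$, one can construct a set $\mathcal F$ of rankers with $\ln|\mathcal F|\le CDj^2$ such that, for every $h\in\mathcal H$,*

$$E\min_{f\in\mathcal F}\Pr[Y^h\not\subseteq\mathrm{top}_t(f(L))]\le C2^{-j}.$$

*The probability is over a fresh request and the randomness of $f$.*

**Proof** Construct $\mathcal R$ from the first $M$ requests. Put $K=8j$, $q=2^js$ and $Q=8q^2K$.

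For a ranker $\rho\in\mathcal R$ and a request, draw $Q$ documents independently and uniformly from the *window* $\mathrm{top}_{4qKt}(\rho(L))$. Call their comparisons with the documents of $Y$ the *probes* of the request. Draw probes for each of the last $M$ requests, and let $\mathcal H_\rho$ contain one function for each pattern of $\mathcal H$ on all these probes.

Let $\mathcal F$ consist of the rankers given by Lemma 4 for $\rho\in\mathcal R$ and $h'\in\mathcal H_\rho$. By (F1), the logarithm of the number of patterns on the probes of any $2M$ requests is at most

$$d\ln(2eMsQ/d)\le CDj.\tag{2}$$

This proves the bound on $|\mathcal F|$.

Fix $h$. Condition on the first $M$ requests, and let $\rho$ attain the minimum in Lemma 3. Let $h'\in\mathcal H_\rho$ agree with $h$ on all sampled probes. The requests together with their probes are i.i.d. By (F3) and Eq. (2), the probability that $h'$ and $h$ disagree on some probe of a fresh request has expectation at most $CDj/M\le C2^{-j}$.

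Call a fresh request *distorted* if, for some $a\in Y$, the two functions disagree on the comparison of $a$ with more than $t/(2q)$ documents of the window. These documents form at least a fraction $1/Q$ of the window. So a probe detects the disagreement with probability at least $1/2$. The expected probability of distortion is therefore at most $C2^{-j}$.

Suppose that a request is not distorted and that $Y^h\subseteq\mathrm{top}_{Kt}(\rho(L))$. Each $a\in Y^h$ has at most $t-1$ predecessors under $h$, so it satisfies both conditions of Lemma 4. By a union bound, $Y^h$ lies in the first $t$ positions except with probability $s/q=2^{-j}$. Adding the three failure probabilities proves the lemma. ∎

The set $\mathcal F$ approximates $h$ from one side only. Running ERM on it at the finest accuracy would also lose logarithmic factors. The next lemma combines all accuracies without that loss. We write $Pu$ for the expectation of a function $u$ of the query, and $\hat Pu$ for its sample average.

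**Lemma 6** *Let $\mathcal U_1,\dots,\mathcal U_J$ be nonempty finite sets of $[0,1]$-valued functions, let $\mathcal U_0=\{0\}$, and let $\lambda_1,\dots,\lambda_J\in(0,1/2]$. From $m$ i.i.d. queries one can select $\hat u\in\bigcup_{j\ge1}\mathcal U_j$ such that every $[0,1]$-valued function $u$ satisfies*

$$Pu-E[P\hat u]\le\tau_J+\sum_{j=1}^J\Big[2\lambda_j(\tau_{j-1}+\tau_j)+\frac{\ln(1+|\mathcal U_{j-1}||\mathcal U_j|)}{\lambda_jm}\Big],$$

*where $\tau_j=\min_{u'\in\mathcal U_j}P(u-u')_+$.*

**Proof** A *chain* is a sequence $(u_0,\dots,u_l)$ with $1\le l\le J$ and $u_j\in\mathcal U_j$. Associate with it the function

$$\psi=u_l-\sum_{j=1}^l\lambda_j|u_j-u_{j-1}|.$$

Select a chain maximizing $\hat P\psi$, and let $\hat u$ be its last member.

For $\Delta=u_j-u_{j-1}$, put $X_\Delta=\hat P(\Delta-\lambda_j|\Delta|)-P\Delta$. Since $\Delta^2\le|\Delta|$ and $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $E\exp(m\lambda_jX_\Delta)\le1$. By Jensen's inequality, at level $j$,

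$$E\max_\Delta(X_\Delta)_+\le\eta_j:=\frac{\ln(1+|\mathcal U_{j-1}||\mathcal U_j|)}{\lambda_jm}.$$

For every chain, $\hat P\psi-Pu_l$ is the sum of its variables $X_\Delta$. It follows that

$$E[P\hat u]\ge\max_{\text{chains}}P\psi-\sum_{j=1}^J\eta_j.\tag{3}$$

Now let $u_j$ attain $\tau_j$, and put $\gamma_j=Pu_j-Pu$. Then $P|u_j-u|=\gamma_j+2\tau_j$. Stop the chain at the first $l\ge1$ with $\gamma_l\ge0$, or at $l=J$ if there is none. Since $\gamma_j\le0$ for all $j<l$, the triangle inequality gives

$$P\psi\ge Pu+\gamma_l-\lambda_l(\gamma_l)_+-2\sum_{j=1}^l\lambda_j(\tau_{j-1}+\tau_j).$$

In either stopping case, $\gamma_l-\lambda_l(\gamma_l)_+\ge-\tau_J$. Substituting into Eq. (3) completes the proof. ∎

It remains to connect requests with the ranking measure. The property we need is that any loss relative to $h$ can be detected on a few documents.

**Definition 4** *For an integer $\kappa\ge1$, a measure $U$ with values in $[0,1]$ is $\kappa$-testable for $\mathcal H$ if, for every $j\ge1$ and every query $z=(L,g)$, there is a random request $(L,Y,t)$ with $|Y|\le2^{\kappa j}$ such that*

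$$U(h,z)-U(\pi,z)\le4\Pr[Y^h\not\subseteq\mathrm{top}_t(\pi)]+4\cdot2^{-j}\tag{4}$$

*for all $h\in\mathcal H$ and all rankings $\pi$.*

**Theorem 3** *If $U$ is $\kappa$-testable for $\mathcal H$ and $d<\infty$, then $\epsilon(n)\le C\sqrt{\kappa d/n}$.*

**Proof** If $d=0$, all members of $\mathcal H$ give the same rankings, and we output one of them. Otherwise put $D=\kappa d$. We may assume $n\ge16D$. Let $J$ be the largest integer with $4D4^J\le n$.

For each $j\le J$, convert the first $2D4^j$ queries independently into requests by Definition 4, and construct $\mathcal F_j$ by Lemma 5. Put $\mathcal U_j=\{U(f,\cdot):f\in\mathcal F_j\}$. Apply Lemma 6 to the $m\ge n/2$ unused queries, with $\lambda_j=2^{j/2-J-1}$, and output a ranker corresponding to $\hat u$.

Fix $h\in\mathcal H$ and take $u=U(h,\cdot)$. The right side of Eq. (4) is nonnegative. After averaging over $\pi=f(L)$, it therefore bounds $(U(h,z)-U(f,z))_+$. Lemma 5 then gives $E\tau_j\le C2^{-j}$ for $j\ge1$, and $\tau_0\le1$. We apply Lemma 6 conditionally on the sets $\mathcal F_j$ and take expectations:

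$$E[R(\mathscr A_S)]-R(h)\le C2^{-J}\Big(1+\sum_{j\ge1}2^{-j/2}\Big)+\frac{CD2^J}n\sum_{j\ge1}j^22^{-j/2}.$$

Both series converge, and $\frac14\sqrt{n/D}<2^J\le\frac12\sqrt{n/D}$. This proves the theorem. ∎

### 5.3 Necessary and Sufficient Condition for Listwise Learnability

Testability can come either from the discount or from the class.

**Definition 5** *A discount is slow if there is an integer $\beta\ge2$ such that $\Phi(\beta t)\ge2\Phi(t)$ for all real $t>0$. A winner of a list is a document ranked first by some $h\in\mathcal H$. The winner number $w$ of $\mathcal H$ is the supremum, over all lists, of the number of winners.*

The standard discount is slow with $\beta=8$, because Eq. (1) gives $\phi(\lceil8y\rceil)\ge\phi(\lceil y\rceil)/4$. Similarly, $r^{-\theta}$ is slow for $0<\theta<1$. The discount $1/r$ and all summable discounts are not slow, since for them $\Phi(\beta t)/\Phi(t)\to1$.

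**Lemma 7** *NDCG is $\lceil\log_2\beta\rceil$-testable if the discount is slow, and $\lceil\log_2(2w)\rceil$-testable if $w<\infty$. Average precision is $1$-testable for every class.*

**Proof** Fix a query, $h$ and $\pi$, and put $O_t=\mathrm{top}_t(h[L])\setminus\mathrm{top}_t(\pi)$. The event in Eq. (4) is $Y\cap O_t\ne\emptyset$. None of the requests below depends on $h$ or $\pi$.

For NDCG, let $\delta_t=\phi(t)-\phi(t+1)$ and $\Gamma(t)=\sum_{r\le t}g_{(r)}$. Then $Z=\sum_t\delta_t\Gamma(t)$ and $Z\,U(\pi,z)=\sum_t\delta_t\,g(\mathrm{top}_t(\pi))$. Draw $t$ with probability $\delta_t\Gamma(t)/Z$, so that

$$U(h,z)-U(\pi,z)\le E_t\frac{g(O_t)}{\Gamma(t)}.$$

Sets of documents $A_t$ and an integer $B$ will be specified below. Include each $a\in A_t$ in a set $Y'$ independently with probability $g_a/\Gamma(t)$. Let $Y=Y'$ if $|Y'|\le B$, and $Y=\emptyset$ otherwise.

Given $t$, the number $y=g(O_t\cap A_t)/\Gamma(t)$ is at most one. So $Y'$ meets $O_t$ with probability at least $1-e^{-y}\ge y/2$. Markov's inequality for $|Y'|$ now gives

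$$U(h,z)-U(\pi,z)\le2\Pr[Y\cap O_t\ne\emptyset]+\frac2BE_t\frac{g(A_t)}{\Gamma(t)}+E_t\frac{g(O_t\setminus A_t)}{\Gamma(t)}.\tag{5}$$

*Slow discounts.* Take $B=\beta^j$. Let $A_t$ contain the $Bt$ documents of largest gain, or all documents if there are fewer. Then $g(A_t)=\Gamma(Bt)$ and $g(O_t\setminus A_t)\le\Gamma(Bt)/B$. We have $\Gamma(t)=\sum_r(g_{(r)}-g_{(r+1)})\min\{t,r\}$, and $\sum_t\delta_t\min\{t,y\}=\Phi(y)$ for real $y>0$. Hence

$$\frac1B\sum_t\delta_t\Gamma(Bt)=\sum_r(g_{(r)}-g_{(r+1)})\,\Phi(r/B)\le2^{-j}Z.$$

The last two terms of Eq. (5) thus sum to at most $3\cdot2^{-j}$.

*Finite winner number.* Take $B=w2^j\le(2w)^j$. Remove all winners from the list, then all winners of the remaining list, and so on. Let $A_t$ be the set removed in the first $t$ rounds. A document outside $A_t$ is preceded under $h$ by a document from each of these rounds, so $O_t\subseteq A_t$. Also $|A_t|\le wt$, so $g(A_t)\le w\Gamma(t)$. The last two terms of Eq. (5) sum to at most $2\cdot2^{-j}$.

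*Average precision.* Let there be $s$ relevant documents, and put $n_t=g(\mathrm{top}_t(\pi))$ and $m_t=\min\{t,s\}$. The identity $1/r=\sum_{t\ge r}1/(t(t+1))$ gives

$$U(\pi,z)=\sum_t\frac{n_t(n_t+1)}{2st(t+1)}.$$

The map $y\mapsto y(y+1)/2$ is increasing and $m_t$-Lipschitz on $\{0,\dots,m_t\}$. Therefore

$$U(h,z)-U(\pi,z)\le\sum_t\eta_t\frac{g(O_t)}{m_t},\qquad\eta_t=\frac{m_t^2}{st(t+1)}.$$

Here $\eta_t\le1/s$ and $\sum_t\eta_t\le2$. The terms with $t<2^{-j}s$ contribute at most $2^{-j}$.

Choose each other $t$ with probability $\eta_t/2$, and let $Y$ consist of $2^j$ independent uniform draws from the relevant documents. With the remaining probability take $Y=\emptyset$ and $t=1$. For $t\ge2^{-j}s$ we have $2^j\ge s/m_t$, so the draws meet $O_t$ with probability at least $g(O_t)/(2m_t)$. This gives Eq. (4). ∎

When neither source of testability is present, learning is impossible.

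**Lemma 8** *If the discount is not slow and $w=\infty$, then $\epsilon(n)\ge1/4$ under NDCG for every $n$.*

**Proof** Fix $N$. There is $t>0$ with $\Phi(2Nt)<2\Phi(t)$. Since $\Phi$ is linear on $[0,1]$, we have $t>1/2$. Thus $\tau=\lceil t\rceil\le2t$, and $\Phi(N\tau)\le2\Phi(\tau)$.

Take a list with at least $N$ winners, keep only $N$ of them, and replace each by a group of $\tau$ consecutive copies. Every query uses this list. Choose a hidden group $\omega$ uniformly. Its documents always have gain one. Independently in each query, every other group has gain one with probability $1/8$ and gain zero otherwise.

We always have $\Phi(\tau)\le Z\le2\Phi(\tau)$. Some member of $\mathcal H$ ranks group $\omega$ first, and so has NDCG at least $1/2$.

Given the sample, $\omega$ is uniform on the set $W$ of groups that were relevant in all $n$ queries. Each document is therefore relevant in a test query with conditional probability at most $1/8+1/|W|$. The expected NDCG of any learner is at most

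$$\frac{\Phi(N\tau)}{\Phi(\tau)}\Big(\frac18+E\frac1{|W|}\Big)\le\frac14+\frac{2\cdot8^n}N,$$

because $|W|-1\sim\mathrm{Bin}(N-1,8^{-n})$. Let $N\to\infty$. ∎

Theorem 3 and Lemma 7 supply the sufficient condition, while Lemmas 1 and 8 supply the necessary one. Together they prove our main result.

**Theorem 4** *For every discount $\phi$, a class $\mathcal H$ is learnable under NDCG if and only if*

$$d<\infty\qquad\text{and}\qquad\big(\phi\text{ is slow}\ \text{ or }\ w<\infty\big).$$

*For standard NDCG and for average precision, every class satisfies*

$$c\min\{1,\sqrt{d/n}\}\le\epsilon(n)\le C\min\{1,\sqrt{d/n}\}$$

*with absolute constants $c,C>0$.*

Combined with Section 4, this gives the following relations for standard NDCG:

$$\begin{array}{ccccc}
\boxed{d<\infty\text{ and }v<\infty}&\Leftrightarrow&\boxed{\text{uniform convergence}}&\Rightarrow&\boxed{\text{learnable by scoring}}\\
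&&&&\Downarrow\\
\boxed{G(n,n)\to0}&\Leftrightarrow&\boxed{d<\infty}&\Leftrightarrow&\boxed{\text{learnable}}
\end{array}$$

The vertical implication is strict by Theorem 2. At any fixed accuracy, the classes of that theorem need $\Theta(d\ln k)$ queries with a scoring algorithm, and only $O(d)$ with reranking.

Linear functions in two or more dimensions have $w=\infty$, since every document in a list of distinct unit vectors is a winner. They are thus learnable exactly for slow discounts. In particular, they are not learnable under NDCG truncated at a fixed position. The proof of Lemma 8 uses many relevant documents, and the next result shows that this is essential.

**Corollary 1** *Consider queries with at most $s$ relevant documents and lists of any length. For NDCG with any discount, for reciprocal rank $1/r_1$, and for precision $g(\mathrm{top}_t(\pi))/t$ with binary gains,*

$$\epsilon(n)\le C\sqrt{d\ln(2s)/n}.$$

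*For precision at $t=1$ and linear functions on $\mathbb R^{2p}$, this order is tight when $n\ge d\ln(2s)$.*

**Proof** Let $Y$ be the set of relevant documents. Each measure is the expectation, over a random cutoff $t$, of a quantity in $[0,1]$ that is monotone in $Y\cap\mathrm{top}_t(\pi)$. For NDCG use the cutoff from Lemma 7. For reciprocal rank use the probabilities $1/(t(t+1))$. For precision the cutoff is fixed. Thus Eq. (4) holds on these queries with $\kappa=\lceil\log_2(2s)\rceil$, and the proof of Theorem 3 applies.

For the lower bound, let $m=\lfloor\log_2(2s)\rfloor$. In each of $p$ orthogonal planes, take a list of $2^m$ distinct unit vectors indexed by $\{0,1\}^m$. A query specifies one list, a coordinate $i$ and a bit $y$. Its relevant documents are the $2^{m-1}\le s$ vectors whose index has $i$th bit $y$.

Choosing the first document of every list amounts to labeling the $pm$ pairs of a list and a coordinate, and $1-U$ is the classification error. Linear functions realize all labelings and have $d=2p$. The claim follows from (F4). ∎

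## 6 Conclusion and Future Work

We have characterized listwise learnability under NDCG for all function classes and all discounts. For standard NDCG and average precision, the condition is the one that Gao and Zhou [2013] introduced for bipartite uniform convergence, taken with equal sample sizes. Learning to rank arbitrarily long lists then needs the same number of queries, up to a constant, as learning to order two documents. Achieving this can require a ranker that is not a scoring function, which gives a statistical reason for ranking in stages.

Our learner enumerates large covers and is not computationally efficient. Whether the same rate can be reached with few calls to an ERM oracle is open. It would also be useful to have a combinatorial description of the classes that are learnable by scoring algorithms. For standard NDCG, such a condition must lie between those of Theorems 1 and 4.

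## References

[Agarwal and Roth, 2005] S. Agarwal and D. Roth. Learnability of bipartite ranking functions. In *COLT*, pages 16–31, 2005.

[Agarwal *et al.*, 2005] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization bounds for the area under the ROC curve. *Journal of Machine Learning Research*, 6:393–425, 2005.

[Anthony and Bartlett, 1999] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[Balcan *et al.*, 2008] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72:139–153, 2008.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[Brukhim *et al.*, 2022] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

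[Cao *et al.*, 2007] Z. Cao, T. Qin, T.-Y. Liu, M.-F. Tsai, and H. Li. Learning to rank: From pairwise approach to listwise approach. In *ICML*, pages 129–136, 2007.

[Chapelle and Wu, 2010] O. Chapelle and M. Wu. Gradient descent optimization of smoothed information retrieval metrics. *Information Retrieval*, 13(3):216–235, 2010.

[Cossock and Zhang, 2008] D. Cossock and T. Zhang. Statistical analysis of Bayes optimal subset ranking. *IEEE Transactions on Information Theory*, 54:5140–5154, 2008.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Gao and Zhou, 2013] W. Gao and Z.-H. Zhou. Uniform convergence, stability and learnability for ranking problems. In *IJCAI*, 2013.

[Hanneke and Shaeiri, 2026] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

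[Hopkins *et al.*, 2022] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

[Järvelin and Kekäläinen, 2002] K. Järvelin and J. Kekäläinen. Cumulated gain-based evaluation of IR techniques. *ACM Transactions on Information Systems*, 20(4):422–446, 2002.

[Lan *et al.*, 2008] Y. Lan, T.-Y. Liu, T. Qin, Z. Ma, and H. Li. Query-level stability and generalization in learning to rank. In *ICML*, 2008.

[Liang *et al.*, 2015] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[Montasser, 2026] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[Montasser *et al.*, 2019] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

[Raman *et al.*, 2023] V. Raman, U. Subedi, and A. Tewari. On the learnability of multilabel ranking. arXiv:2304.03337, 2023.

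[Ravikumar *et al.*, 2011] P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. In *AISTATS*, 2011.

[Schapire, 1990] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

[Shalev-Shwartz *et al.*, 2010] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[Tewari and Chaudhuri, 2015] A. Tewari and S. Chaudhuri. Generalization error bounds for learning to rank: Does the length of document lists matter? In *ICML*, 2015.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wang *et al.*, 2011] L. Wang, J. Lin, and D. Metzler. A cascade ranking model for efficient ranked retrieval. In *SIGIR*, 2011.

[Wang *et al.*, 2013] Y. Wang, L. Wang, Y. Li, D. He, T.-Y. Liu, and W. Chen. A theoretical analysis of NDCG type ranking measures. In *COLT*, 2013.
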